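\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\W}{\mathsf{W}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Sharp bounds for the weight polytope]{Sharp bounds for the diameter of the weight polytope and the role of small weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a weighted game have non-negative weights $w_i$ with sum one and maximum $\Delta$, and a quota $q\in(0,1)$. Put $m=\min\{q,1-q\}$. We improve Kurz's bound $4\Delta/m$ for the $\Vert\cdot\Vert_1$-diameter of the weight polytope to $2\Delta/m$, where the constant $2$ is optimal. If $\Delta<m$, then, at the price of a larger absolute constant, $\Delta$ can be replaced by $\sum_i w_i^2$, and even by the largest weight that exceeds $1/24$ of the total weight of all lighter players. The latter can be exponentially small in the number of players while $\Delta$ stays bounded away from zero. For fixed $q$ and $\Delta\to0$ the diameter is at most $(1+o(1))\max\{4,1/m\}\sum_i w_i^2$, and the factor $\max\{4,1/m\}$ is optimal for every $q$.
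\end{abstract}

\maketitle

\section{Introduction}

Suppose that a company has $25$ owners, each holding $4\%$ of the shares, and decides by simple majority. The list of majorities does not reveal the shares: the holding of one owner can be almost doubled, or almost wiped out, without changing any decision. After normalization, these two extremes are at $\Vert\cdot\Vert_1$-distance $\tfrac{2}{13}\approx15.4\%$. A second company has one owner with $4\%$, while the other $96\%$ are divided equally among $t$ small investors. The quota and the largest share are the same as before. This time, as we will see, the list of majorities determines the shares up to an error of order $1/t$.

Both companies are weighted games. The normalized weight vectors that represent such a game $v$ form, after taking the closure, its weight polytope $\W(v)$. The diameter of $\W(v)$ measures how much of the weight distribution can be recovered from the decision rule. It also limits how well a power index can approximate all representing weight vectors at once.

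Let $q\in(0,1)$ be the relative quota, $m=\min\{q,1-q\}$, and $\Delta$ the largest entry of the normalized weight vector $w$. Kurz, Napel, and Nohn \cite{KNN} proved that the nucleolus lies within distance $2\Delta/m$ of $w$. Building on their argument, Kurz showed in the main theorem of \cite{Kurz}, see also \cite{KurzApprox}, that every normalized weight vector $\bar w$ of the same game satisfies
\begin{equation}\label{eq_old}
\Vert w-\bar w\Vert_1\le\frac{4\Delta}{m},\qquad\text{and}\qquad
\Vert w-\bar w\Vert_1\le\frac{2\Delta}{\min\{q-\Delta,1-q\}}\quad\text{if }q>\Delta.
\end{equation}
He states $4\Delta/m$ as a bound for the diameter and shows that its order is right in the worst case. He also asks for other parameters that give tight bounds, and mentions small weights and moments as candidates in \cite{KurzApprox}. We know of no later improvement of \eqref{eq_old}.

We improve both the constant and the parameter. Write $L(w)=1/\sum_iw_i^2$ for the Laakso-Taagepera index, and $\delta_{24}(w)$ for the largest weight that exceeds $1/24$ of the total weight of all strictly lighter players. We prove
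\begin{align}
\diam(\W(v))&\le\frac{2\Delta}{m}&&\text{for all $w$ and $0<q<1$},\label{eq_A}\\
\diam(\W(v))&\le(1+o(1))\,\frac{\max\{4,1/m\}}{L(w)}&&\text{as }\Delta/m\to0,\label{eq_B}\\
\diam(\W(v))&\le\frac{960\,\delta_{24}(w)}{m}\le\frac{24000}{m\,L(w)}&&\text{if }\Delta<m.\label{eq_C}
\end{align}
Inequality~\eqref{eq_A} implies both parts of \eqref{eq_old}, and its constant is optimal. For the first company it gives $16\%$. The factor in \eqref{eq_B} is optimal for each fixed quota, even if $1/L(w)$ is replaced by its upper bound $\Delta$. Inequality~\eqref{eq_C} covers the second company. It applies whenever \eqref{eq_old} beats the trivial bound $2$, it can be exponentially smaller than \eqref{eq_old}, and it fails for $\Delta=m$. Both \eqref{eq_B} and \eqref{eq_C} come from Theorem~\ref{thm_ladder}, which bounds the diameter by the gaps between the subset sums of several disjoint coalitions of small weight.

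Section~\ref{sec_def} fixes the notation. Lower bounds are constructed in Section~\ref{sec_lower}, and the upper bounds follow in Section~\ref{sec_upper}. In Section~\ref{sec_app} we turn to power indices and determine the asymptotics of the diameter for some families of games. Section~\ref{sec_concl} lists open questions. The details of two longer proofs are in the appendix.

\section{The weight polytope and parameters of a representation}\label{sec_def}

Let $N=\{1,\dots,n\}$ be the set of players. For $x\in\mathbb{R}^n$ and a coalition $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$ and $|x|(S)=\sum_{i\in S}|x_i|$. Throughout, $w\in\mathbb{R}^n_{\ge0}$ satisfies $w(N)=1$, we have $0<q<1$, and
$$
\Delta=\max_i w_i,\qquad m=\min\{q,1-q\},\qquad \mu=\min\{m,\tfrac14\}.
$$
Note that $m/2\le\mu\le m$. In the weighted game $v=[q;w]$ a coalition $S$ is \emph{winning}, written $v(S)=1$, if $w(S)\ge q$. Otherwise it is \emph{losing} and $v(S)=0$. A player is \emph{null} if adding it never changes the value of a coalition.

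\begin{Definition}[\cite{Kurz}]
The \emph{weight polytope} of $v$ is
$$
\W(v)=\left\{x\in\mathbb{R}^n_{\ge0}\mid x(N)=1,\ x(T)\le x(S)\text{ for all losing $T$ and winning $S$}\right\}.
$$
Its diameters with respect to $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_\infty$ are denoted by $\diam(\W(v))$ and $\diam^\infty(\W(v))$.
\end{Definition}

Each $x\in\W(v)$ has a \emph{threshold}, i.e., a number $\theta$ with $x(T)\le\theta\le x(S)$ for all losing $T$ and winning $S$. The dual game $v^d(S)=1-v(N\setminus S)$ has the same weight polytope, and $1-\theta$ is a threshold of $x$ in $v^d$.

Lowering $q$ slightly does not change $v$. So, in proving a bound that is continuous in $q$, possibly under the hypothesis $\Delta<m$, we may assume that no coalition has weight exactly $q$. Then $v^d=[1-q;w]$, and the roles of $q$ and $1-q$ can be exchanged. We refer to this as \emph{duality}.

\begin{Definition}
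For $\kappa>0$ the \emph{$\kappa$-granularity} of $w$ is
$$
\delta_\kappa(w)=\max\Big\{w_i\ \Big|\ \sum_{j:\,w_j<w_i}w_j<\kappa w_i\Big\}.
$$
\end{Definition}

Thus each player heavier than $\delta_\kappa(w)$ is outweighed at least $\kappa$ times by the lighter players together. The granularity is non-decreasing in $\kappa$, lies between the smallest positive weight and $\Delta$, and can be read off after sorting the weights. Clearly $\Delta^2\le1/L(w)\le\Delta$.

\begin{Lemma}\label{lem_delta_L}
We have $\delta_\kappa(w)\cdot\max\left\{1-\kappa\Delta,\frac1{\kappa+1}\right\}\le\frac{1}{L(w)}$.
\end{Lemma}
\begin{proof}
Let $\delta=\delta_\kappa(w)$ and let $p$ be the total weight of the players with $w_i\ge\delta$. Then $1/L(w)\ge\delta p$ and $1-p<\kappa\delta\le\kappa\min\{\Delta,p\}$.
\end{proof}

\section{Lower bounds for the diameter}\label{sec_lower}

Integer weights leave a gap of one between winning and losing coalitions, so they can be perturbed. Such perturbations are standard, see \cite{FP}, and are applied to equal weights in \cite[Section 3]{Kurz}. We need a version with asymptotically exact constants.

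\begin{Lemma}\label{lem_lower}
Let $w=\omega/\Omega$ with $\omega\in\mathbb{Z}^n_{\ge0}$ and $\Omega=\omega(N)$. If $\Delta<m$, then
$$
\diam(\W(v))\ge\frac{1-\Delta/m}{\mu\,\Omega}\qquad\text{and}\qquad\diam^\infty(\W(v))\ge\frac{2(1-\Delta)}{\Omega}.
$$
\end{Lemma}
\begin{proof}
Choose $i$ with $\omega_i\ge1$. Changing $\omega_i$ by one changes each difference $\omega(S)-\omega(T)$ by at most one. Hence both vectors $(\omega\pm e_i)/(\Omega\pm1)$ lie in $\W(v)$, where $e_i$ is the $i$th unit vector. Their $i$th entries differ by $2(\Omega-\omega_i)/(\Omega^2-1)\ge2(1-\Delta)/\Omega$, and their $\Vert\cdot\Vert_1$-distance is twice this difference. This proves the second claim, and the first one for $m\ge\frac14$.

Let $Q=\lceil q\Omega\rceil$. Adding players one at a time, we find a coalition $P$ whose weight $p=w(P)$ satisfies $|p-\frac12|\le\Delta/2$. Multiply $\omega$ by $Q$ on $P$ and by $Q-1$ outside $P$, or the other way round. In both cases winning coalitions get weight at least $Q(Q-1)$ and losing coalitions at most $Q(Q-1)$. So the normalized vectors $x,y$ lie in $\W(v)$, and
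$$
x(P)-y(P)=\frac{Qp}{Q-1+p}-\frac{(Q-1)p}{Q-p}=\frac{(2Q-1)p(1-p)}{(Q-1+p)(Q-p)}\ge\frac{4p(1-p)}{2Q-1}\ge\frac{1-\Delta^2}{2Q-1}.
$$
The same argument applies to $v^d$, whose integer quota is $\Omega+1-Q$. The smaller of the two quotas is at most $m\Omega+1$. Using $1/\Omega\le\Delta$ and $\Delta^2\le\Delta/(2m)$ we obtain
$$
\diam(\W(v))\ge\frac{2(1-\Delta^2)}{2m\Omega+1}\ge\frac{(1-\Delta/(2m))^2}{m\Omega}\ge\frac{1-\Delta/m}{m\Omega}.\qedhere
$$
\end{proof}

For $n$ equal weights we have $\Omega=L(w)=1/\Delta=n$, so that for fixed $q$
\begin{equation}\label{eq_equal}
\diam(\W(v))\ge\frac{1-o(1)}{\mu n}\qquad\text{and}\qquad\diam^\infty(\W(v))\ge\frac{2-o(1)}{n}.
\end{equation}
Hence the factor $1/\mu=\max\{4,1/m\}$ in \eqref{eq_B} cannot be lowered. Taking $q=\frac12$ shows the same for the constant $2$ in \eqref{eq_A}. The next lemma marks the limits of \eqref{eq_C}.

\begin{Lemma}\label{lem_limits}\leavevmode
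\begin{itemize}
\item[(i)] Among the games with $\Delta=m$, both $m\diam(\W(v))/\delta_{24}(w)$ and $mL(w)\diam(\W(v))$ are unbounded.
\item[(ii)] Let $0<\kappa<2$ and $\varepsilon>0$. Among the games with $q=\frac12$ and $\Delta\le\varepsilon$, the ratio $\diam(\W(v))/\delta_\kappa(w)$ is unbounded.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Let $q\le\frac1{25}$. Take one player of weight $q$ and $t$ players of weight $(1-q)/t$. No losing coalition contains the first player, so $e_1\in\W(v)$ and $\diam(\W(v))\ge2(1-q)$. For $t\to\infty$ we have $\delta_{24}(w)\to0$ and $mL(w)\to1/q$, where $q$ can be arbitrarily small.

(ii) Before normalization, take $2s\ge1/\varepsilon$ players of weight $1$ and $t\ge2$ players of weight $\kappa/t$, with quota $s+\kappa/2$. Winning coalitions contain at least $s$ heavy players and losing coalitions at most $s$. Thus the uniform distribution on the heavy players lies in $\W(v)$, and $\diam(\W(v))\ge2\kappa/(2s+\kappa)$. On the other hand, $\delta_\kappa(w)\to0$ for $t\to\infty$.
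\end{proof}

\section{Upper bounds for the diameter}\label{sec_upper}

We begin with the parameters $q$ and $\Delta$. The first lemma is a variant of the greedy argument of \cite{KNN,Kurz}.

\begin{Lemma}\label{lem_greedy}
If $x\in\W(v)$ has threshold $\theta$ and $U$ is winning, then
$$
(q-\Delta)\,\frac{x(U)}{w(U)}\le\theta\le(q+\Delta)\,\frac{x(U)}{w(U)}.
$$
\end{Lemma}
\begin{proof}
Put $\rho=x(U)/w(U)$ and list the members of $U$ by non-increasing $x_i-\rho w_i$. These numbers sum to zero, so $x(T)\ge\rho w(T)$ for each initial segment $T$ and $x(S)\le\rho w(S)$ for each final segment $S$. The longest losing initial segment has weight at least $q-\Delta$, and the shortest winning final segment has weight at most $q+\Delta$. Now use $x(T)\le\theta\le x(S)$.
\end{proof}

\begin{Theorem}\label{thm_two}
For every $v=[q;w]$ with $0<q<1$ we have
$$
\diam(\W(v))\le\frac{2\Delta}{\min\{q,1-q\}}.
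$$
Moreover, if $\Delta<m$, then each $x\in\W(v)$ satisfies
$$
\Vert x-w\Vert_1\le\max\left\{4\Delta,\ \frac{2\Delta}{m+\sqrt{m^2-\Delta^2}}\right\}.
$$
\end{Theorem}
\begin{proof}
Split the players according to the sign of $x_i-y_i$, where $x,y\in\W(v)$. If the two parts are both winning or both losing, Lemma~\ref{lem_greedy} suffices. Otherwise we examine the pivotal players of the winning part. The complete argument is in the appendix.
\end{proof}

The number $\Delta$ enters Lemma~\ref{lem_greedy} because a greedily built coalition can miss the quota by that much. To do better we set aside a few players, who are used only to adjust the weight of the coalition.

\begin{Definition}
A coalition $F$ is a \emph{$\gamma$-ladder} if it has subsets $B_0,\dots,B_k$ with $w(B_k)-w(B_0)\ge\Delta$ and $w(B_i)-w(B_{i-1})\le\gamma$ for all $1\le i\le k$.
\end{Definition}

The sets $B_i$ need not be nested. The adjustment causes an error, which we control by averaging over disjoint ladders. For this we need a measure of distance that is adapted to the quota. Given $u\in\mathbb{R}^n$ with $u(N)=0$, put
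$$
h_u(t)=\max\{\langle u,z\rangle\mid z\in[0,1]^n,\ \langle w,z\rangle=t\}\qquad\text{and}\qquad\Phi(u)=h_u(q)+h_u(1-q).
$$
The function $h_u$ is concave on $[0,1]$. It is non-negative, as $z=(t,\dots,t)$ shows. Consequently,
\begin{equation}\label{eq_concave}
h_u(s)\ge\frac st\,h_u(t)\ \text{ for }s<t,\qquad h_u(s)\ge\frac{1-s}{1-t}\,h_u(t)\ \text{ for }s>t.
\end{equation}

\begin{Lemma}\label{lem_Phi}
Let $u(N)=0$ and $U\subseteq N$. Then
\begin{itemize}
\item[(i)] $\Vert u\Vert_1\le\Phi(u)/(2\mu)$,
\item[(ii)] $|u(U)|\le\Phi(u)$ if $w(U)\le m$,
\item[(iii)] $|u|(U)\le(1+w(U)/m)\,\Phi(u)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Write $h=h_u$ and $\Phi=\Phi(u)=h(m)+h(1-m)$. For $m\le t\le1-m$, Inequality~\eqref{eq_concave} gives $\Phi\ge\big(\frac mt+\frac m{1-t}\big)h(t)\ge4m\,h(t)$. For $t\le m$ and for $t\ge1-m$ it gives $\Phi\ge(1-m)h(t)+m\,h(t)=h(t)$. Every coalition $V$ satisfies
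$$
u(V)\le h(w(V))\qquad\text{and}\qquad-u(V)=u(N\setminus V)\le h(1-w(V)).
$$
This proves (ii). It also proves (i), since $\Vert u\Vert_1=2\max_Vu(V)$.

For (iii) choose supergradients $\lambda\ge\lambda'$ of $h$ at $m$ and $1-m$, respectively. From $h(0),h(1)\ge0$ we get $\lambda\le h(m)/m$ and $-\lambda'\le h(1-m)/m$. Let $s$ and $s'$ be the weights of $\{i\in U\mid u_i>0\}$ and $\{i\in U\mid u_i\le0\}$. Then
$$
|u|(U)\le h(s)+h(1-s')\le\Phi-(\lambda-\lambda')m+\lambda s-\lambda's'\le\Phi+\frac{w(U)}m\,\Phi.\qedhere
$$
\end{proof}

\begin{Theorem}\label{thm_ladder}
Suppose that there are $r$ pairwise disjoint $\gamma$-ladders, each of weight at most $\sigma$.
\begin{itemize}
\item[(i)] If $\eta_1:=\frac2r+\frac{3\sigma}m<1$, then for all $x\in\W(v)$ and all coalitions $U$ with $w(U)\le m$
$$
\Vert x-w\Vert_1\le\frac{\gamma}{(1-\eta_1)\mu}\qquad\text{and}\qquad|x(U)-w(U)|\le\frac{2\gamma}{1-\eta_1}.
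$$
\item[(ii)] If $\eta_2:=\frac4r+\frac{5\sigma}m<1$, then
$$
\diam(\W(v))\le\frac{\gamma}{(1-\eta_2)\mu}\qquad\text{and}\qquad\diam^\infty(\W(v))\le\frac{2\gamma}{1-\eta_2}.
$$
\end{itemize}
\end{Theorem}
\begin{proof}
In both parts we have $\Delta\le\sigma<m$. Let $x,y\in\W(v)$ and $u=x-y$. List the players by non-increasing $u_i/w_i$, where players of weight zero come first if $u_i>0$ and last otherwise. If $A$ is an initial segment with $0<w(A)<1$, then there is a real number $\lambda$ with $u_i\ge\lambda w_i$ on $A$ and $u_i\le\lambda w_i$ outside $A$. So the indicator vector of $A$ maximizes $\langle u-\lambda w,z\rangle$ on $[0,1]^n$, which gives
\begin{equation}\label{eq_knapsack}
u(A)=h_u(w(A)).
\end{equation}
This is Dantzig's rule for the fractional knapsack problem \cite{Dantzig}.

Fix one of the ladders $F$, with subsets $B_0,\dots,B_k$. Since $\sigma<m$, the coalition $B_0$ is losing and $N\setminus F$ is winning. Let $A$ be the longest initial segment for which $(A\setminus F)\cup B_0$ is losing. One more player makes this coalition winning, so its weight is at least $q-\Delta$. Therefore $(A\setminus F)\cup B_k$ is winning. It follows that $|w(A)-q|\le\sigma$, and that for some $i$
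$$
T=(A\setminus F)\cup B_{i-1}\ \text{ is losing}\qquad\text{and}\qquad S=(A\setminus F)\cup B_i\ \text{ is winning}.
$$
As $S$ and $T$ agree outside $F$, we have $y(S)-y(T)\le\gamma+|y-w|(F)$. The same construction for the reversed list yields a final segment $A'$, a losing coalition $T'$, and a winning coalition $S'$ with the corresponding properties.

Apply \eqref{eq_knapsack} to $A$ and $N\setminus A'$. Together with \eqref{eq_concave} this gives
$$
\Big(1-\frac\sigma m\Big)\Phi(u)\le u(A)-u(A')\le u(T)-u(S')+2|u|(F).
$$
On the other hand, $x(T)\le x(S')$ and $y(T')\le y(S)$, so that
$$
u(T)-u(S')\le y(S')-y(T)\le\big(y(S')-y(T')\big)+\big(y(S)-y(T)\big)\le2\gamma+2|y-w|(F).
$$
We combine these inequalities and average over the $r$ ladders. Their union has weight at most $r\sigma$, so Lemma~\ref{lem_Phi}(iii) yields
\begin{equation}\label{eq_key}
\Big(1-\frac\sigma m\Big)\Phi(x-y)\le2\gamma+2\Big(\frac1r+\frac\sigma m\Big)\big(\Phi(x-y)+\Phi(y-w)\big).
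\end{equation}
For $y=w$ this reads $(1-\eta_1)\Phi(x-w)\le2\gamma$. If $\Phi^*\le2$ denotes the supremum of $\Phi(x-y)$ over $x,y\in\W(v)$, then \eqref{eq_key} and $w\in\W(v)$ give $(1-\eta_2)\Phi^*\le2\gamma$. All claims now follow from Lemma~\ref{lem_Phi}(i) and (ii), as each single player has weight less than $m$.
\end{proof}

To find ladders we use an observation that goes back to Kakeya \cite{Kakeya}; see also \cite{Brown}.

\begin{Lemma}\label{lem_kakeya}
Let the members of a coalition be listed so that each has weight at most $\delta$ or at most the total weight of its predecessors. Then consecutive subset sums of their weights differ by at most $\delta$.
\end{Lemma}
\begin{proof}
Use induction along the list. If the predecessors of player $i$ have the set of subset sums $\Sigma$, with maximum $s$, then the new set is $\Sigma\cup(\Sigma+w_i)$. Its gaps are at most $\max\{\delta,w_i-s\}=\delta$.
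\end{proof}

\begin{Lemma}\label{lem_exist}
If $r$ is a positive integer with $(2r-1)\Delta\le1$, then there are $r$ pairwise disjoint $\delta_{2r-1}(w)$-ladders, each of weight at most $2\Delta$.
\end{Lemma}
\begin{proof}
Assume $w_1\le\dots\le w_n$ and divide the players into the residue classes modulo $r$. Within $\{1,\dots,p\}$ the weights of any two classes differ by at most $w_p$, because the classes interlace. So each class has weight at least
$$
\big(w_1+\dots+w_p-(r-1)w_p\big)/r
$$
within this set. For $p=n$ we see that each class has weight at least $\Delta$. If $w_i>\delta_{2r-1}(w)$, then $w_1+\dots+w_{i-1}\ge(2r-1)w_i$, and $p=i-1$ shows that the predecessors of $i$ in its class have total weight at least $w_i$. From each class take the shortest initial segment of weight at least $\Delta$. Its weight is at most $2\Delta$, and it is a $\delta_{2r-1}(w)$-ladder by Lemma~\ref{lem_kakeya}.
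\end{proof}

For instance, $r=3$ in Theorem~\ref{thm_ladder}(i) and the triangle inequality give
\begin{equation}\label{eq_five}
\diam(\W(v))\le\frac{12\,\delta_5(w)}{\mu}\qquad\text{if }\Delta\le\frac m{36}.
\end{equation}
Letting $r$ grow, we obtain constants that match \eqref{eq_equal}.

\begin{Theorem}\label{thm_L}
If $\eta:=6\sqrt\Delta+11\Delta/m<1$, then
$$
\diam(\W(v))\le\frac{\max\{4,1/m\}}{(1-\eta)L(w)}\qquad\text{and}\qquad\diam^\infty(\W(v))\le\frac{2}{(1-\eta)L(w)}.
$$
\end{Theorem}
\begin{proof}
For $r=\lceil\Delta^{-1/2}\rceil$ we have $(2r-1)\Delta\le2\sqrt\Delta+\Delta<1$. By Lemma~\ref{lem_exist}, Theorem~\ref{thm_ladder}(ii) applies with $\gamma=\delta_{2r-1}(w)$ and $\eta_2\le4\sqrt\Delta+10\Delta/m$. Lemma~\ref{lem_delta_L} gives $(1-2\sqrt\Delta-\Delta)\gamma\le1/L(w)$. Finally, $(1-\eta_2)(1-2\sqrt\Delta-\Delta)\ge1-\eta$.
\end{proof}

With a larger constant we can cover the whole range $\Delta<m$, which by Lemma~\ref{lem_limits}(i) cannot be extended to $\Delta\le m$.

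\begin{Theorem}\label{thm_gran}
If $\Delta<m$, then $\Vert x-w\Vert_1\le480\,\delta_{24}(w)/m$ for all $x\in\W(v)$, and
$$
\diam(\W(v))\le\frac{960\,\delta_{24}(w)}{m}\le\frac{24000}{m\,L(w)}.
$$
\end{Theorem}
\begin{proof}
Apply Theorem~\ref{thm_ladder}(i) to the players of weight at most $m/12$, and then compare each remaining player with coalitions of these. The complete argument is in the appendix.
\end{proof}

\section{Applications}\label{sec_app}

A power index $\varphi$ assigns a vector $\varphi(v)\in\mathbb{R}^n_{\ge0}$ to each weighted game $v$. Several indices always take their value in $\W(v)$, among them the modified nucleolus, the minimum sum representation index, and the indices based on average representations; see \cite[Section 5]{Kurz}. For such indices our theorems sharpen the estimate $4\Delta/m$ given there.

\begin{Corollary}
If $\varphi(v)\in\W(v)$, then $\Vert w-\varphi(v)\Vert_1\le2\Delta/m$. If in addition $\Delta<m$, then
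$$
\Vert w-\varphi(v)\Vert_1\le\frac{480\,\delta_{24}(w)}{m}\le\frac{12000}{m\,L(w)}.
$$
\end{Corollary}

Our bounds are also tight for many individual games. For integer weights with sum $\Omega$, Lemma~\ref{lem_lower} and Theorem~\ref{thm_ladder}(ii) determine the diameter asymptotically as soon as there are many disjoint $(1/\Omega)$-ladders of small weight. The first family below contains the weights $(15,14,\dots,1)$, for which it is remarked in \cite{Kurz} that \eqref{eq_old} is far from the true diameter. The second consists of the replica games considered in \cite{KNN}.

\begin{Proposition}\label{prop_families}
Fix $q\in(0,1)$.
\begin{itemize}
\item[(i)] If $w$ is proportional to $(n,n-1,\dots,1)$, then, as $n\to\infty$,
$$
\diam(\W(v))=\frac{2+O((\log n)/n)}{\mu n^2}.
$$
\item[(ii)] Fix positive integers with greatest common divisor $1$ and sum $\Omega_0$. If $w$ is obtained by repeating this list $t$ times and normalizing, then, as $t\to\infty$,
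$$
\diam(\W(v))=\frac{1+O(1/t)}{\mu\,t\,\Omega_0}.
$$
\item[(iii)] Let $q=\frac12$ and $n=48J$, and let $w$ be obtained by normalizing $48$ copies of each of $1,2,4,\dots,2^{J-1}$. Then $\delta_{24}(w)$ and $\diam(\W(v))$ are both $\Theta(2^{-n/48})$, whereas $\Delta>\frac1{96}$.
\end{itemize}
\end{Proposition}
\begin{proof}
We work with the integer weights and call their sum $\Omega$. The lower bounds on the diameter follow from Lemma~\ref{lem_lower}.

(i) Let $n\ge6$ and $2^\tau\le n/2<2^{\tau+1}$. For each $0\le j\le\tau$ take three pairs of players whose weights differ by $2^j$, all pairs being disjoint. The coalitions with one player from each pair realize all integers in an interval of length $3(2^{\tau+1}-1)\ge n$. So these $6(\tau+1)$ players form a $(1/\Omega)$-ladder. For each $j$ there are at least $n/2$ pairs with difference $2^j$, and each player lies in at most two of them. Hence we can pick new pairs as long as fewer than $n/4$ players have been used. This gives $\lfloor n/(24(\tau+1))\rfloor$ disjoint ladders. Since $\Delta=2/(n+1)$, Theorem~\ref{thm_ladder}(ii) applies with $\eta_2=O((\log n)/n)$ and $\gamma=2/(n(n+1))$.

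(ii) By B\'ezout's identity, a bounded number of copies of the list contains disjoint coalitions $X,Y$ such that $X$ is heavier than $Y$ by exactly one. Take $a$ disjoint such pairs, where $a$ is the largest integer in the list. Exchanging the sets $Y$ for the sets $X$ one at a time shows that their union is a $(1/\Omega)$-ladder. It has boundedly many members, so there are $\Theta(t)$ disjoint copies of it, and Theorem~\ref{thm_ladder}(ii) applies with $\eta_2=O(1/t)$.

(iii) We have $\Omega=48(2^J-1)$ and $\frac1{96}<\Delta\le\frac1{48}$. For $j\ge1$ the players lighter than $2^j$ have total weight $48(2^j-1)\ge24\cdot2^j$. Thus $\delta_{24}(w)=1/\Omega$, and Theorem~\ref{thm_gran} applies.
\end{proof}

For comparison, \eqref{eq_old} is of order $1/n$ in case (i) and of constant order in case (iii).

\section{Conclusion}\label{sec_concl}

The best constant in a bound of the form $\diam(\W(v))\le c\Delta/m$ is $c=2$. For a fixed quota and $\Delta\to0$, the best factor in front of $\Delta$, or of $1/L(w)$, is $\max\{4,1/m\}$. In particular it does not depend on the quota for $\frac14\le q\le\frac34$. For the maximum norm the corresponding factor is $2$ for every quota. When $\Delta<m$, the diameter can be of order $\Delta/m$ only if $\delta_{24}(w)$ is of order $\Delta$.

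We have not optimized the constants in Theorem~\ref{thm_gran}, and two further questions remain open. First, for which $\kappa$ is the diameter $O(\delta_\kappa(w)/m)$ once $\Delta/m$ is small? By Lemma~\ref{lem_limits}(ii) and \eqref{eq_five}, the infimum of these $\kappa$ lies between $2$ and $5$. Second, does $\diam(\W(v))\le2/k$ hold whenever all winning coalitions of $v$ and $v^d$ have at least $k$ members? This would be a form of \eqref{eq_A} that does not refer to a representation.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm_two}]
The diameter is at most $2$, so we assume $\Delta<m$. As explained in Section~\ref{sec_def}, we may also assume $v^d=[1-q;w]$. For $x,y\in\W(v)$ put $P=\{i\mid x_i>y_i\}$, $M=N\setminus P$, and
$$
d=\tfrac12\Vert x-y\Vert_1=x(P)-y(P)=y(M)-x(M).
$$
For the first claim we have to show $d\le\Delta/m$. The second claim concerns $y=w$.

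\medskip
\noindent\emph{Case 1: $v(P)=v(M)$.} By duality we may assume that both coalitions are winning. Put $a=x(M)y(P)$. Since $x(M)+y(P)=1-d$, we have $a\le(1-d)^2/4$ and $x(P)y(M)=a+d$. Lemma~\ref{lem_greedy} gives
\begin{equation}\label{eq_ratios}
(q-\Delta)\frac{x(P)}{w(P)}\le(q+\Delta)\frac{x(M)}{w(M)},\qquad(q-\Delta)\frac{y(M)}{w(M)}\le(q+\Delta)\frac{y(P)}{w(P)}.
\end{equation}
Multiplying, we get $(q-\Delta)^2(a+d)\le(q+\Delta)^2a$, and so
$$
(q-\Delta)^2d\le4q\Delta a\le q\Delta(1-d)^2.
$$
On $[0,1]$ the left-hand side increases with $d$ and the right-hand side decreases. They agree at $d=\Delta/q$, so $d\le\Delta/q\le\Delta/m$.

If $y=w$, the first inequality in \eqref{eq_ratios} reads $(q-\Delta)(a+d)\le(q+\Delta)a$. Hence $(q-\Delta)d\le\Delta(1-d)^2/2$, i.e., $\Delta d^2-2qd+\Delta\ge0$. The larger root of this polynomial exceeds $1$. So $d$ is at most the smaller root $\Delta/(q+\sqrt{q^2-\Delta^2})$, and the second claim follows from $q\ge m$.

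\medskip
\noindent\emph{Case 2: $v(P)\ne v(M)$.} One coalition $U\in\{P,M\}$ is winning in both $v$ and $v^d$. We apply Lemma~\ref{lem_greedy} to $x$ in these two games, with thresholds $\theta$ and $1-\theta$, and add the results. This gives
$$
(1-2\Delta)x(U)\le w(U)\le(1+2\Delta)x(U).
$$
For $y=w$ we conclude $d\le2\Delta$, which completes the proof of the second claim.

Now let $y$ be arbitrary. After exchanging $(x,P)$ with $(y,M)$ if necessary, $P$ is winning, $M$ is losing, $x_i\ge y_i$ on $P$, and $d=y(M)-x(M)$. In particular $d\le y(M)\le\frac12$, so we may assume $m>2\Delta$. Put $k=\lceil m/\Delta\rceil\ge3$. Note that $kd\le1$ implies the claim. We will use the following fact.
\begin{itemize}
\item[$(*)$] If $w(V)<m$, in particular if $|V|<k$, then $V$ is losing and $N\setminus V$ is winning, so that $y(V)\le\frac12$.
\end{itemize}

Consider the two games $V\mapsto v(V)$ and $V\mapsto v(M\cup V)$ on the player set $P$. Let $Z\subseteq P$ be the set of players that are null in both. Then $Z\neq P$, and we choose $\ell\in P\setminus Z$ with minimal $y_\ell$. For $V\subseteq P$ we have
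$$
v^d(V)=1-v(M\cup(P\setminus V))\qquad\text{and}\qquad v^d(M\cup V)=1-v(P\setminus V).
$$
So passing to $v^d$ keeps $P$ winning and $M$ losing, and exchanges the sets of null players of the two games. We may therefore assume that $\ell$ is not null in the first game. Then there is a losing coalition $A\subseteq P\setminus Z$ such that $A\cup\{\ell\}$ is winning. By $(*)$ we have $|A|\ge k-1$.

If $M\cup A$ is losing, then comparing it with $A\cup\{\ell\}$ gives $d\le y(M)\le y_\ell$. By the choice of $\ell$ we get $kd\le y(A\cup\{\ell\})\le1$.

So let $M\cup A$ be winning. Let $A_0$ be the set of null players of the game $V\mapsto v(M\cup V)$ on the player set $A$, and let $A_1=A\setminus A_0$, which is non-empty. For each $b\in A_1$ there is a partition $A_1=C\cup\{b\}\cup I$, with $C$ and $I$ possibly empty, such that $M\cup C\cup A_0$ is losing and $M\cup C\cup\{b\}$ is winning. Comparing $A$ with $M\cup C\cup\{b\}$ gives
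\begin{equation}\label{eq_x}
y(I)+y(A_0)\le x(I)+x(A_0)\le x(M).
\end{equation}
Comparing $M\cup C\cup A_0$ with $A\cup\{\ell\}$ gives
\begin{equation}\label{eq_z}
z(M)\le z(I)+z_b+z_\ell\qquad\text{for all }z\in\W(v).
\end{equation}
Taking $z=y$ we conclude
\begin{equation}\label{eq_pair}
d\le y_b+y_\ell-y(A_0)\qquad\text{for all }b\in A_1.
\end{equation}

\medskip
\noindent\emph{Case 2a: $A_0=\emptyset$.} Summing \eqref{eq_pair} over $k-1$ members of $A$ gives $y(A)\ge(k-1)(d-y_\ell)$. Fix one $b\in A$ with its sets $C$ and $I$, and put $D=P\setminus(Z\cup A)$. By the definition of $Z$ the coalition $M\cup C\cup Z$ is losing. By $(*)$ its complement $I\cup\{b\}\cup D$ has at least $k$ members, so $y(I)+y(D)\ge(k-1)y_\ell$. With \eqref{eq_x} we obtain
$$
1\ge y(M)+y(D)+y(A)=d+x(M)+y(D)+y(A)\ge d+y(I)+y(D)+y(A)\ge kd.
$$

\medskip
\noindent\emph{Case 2b: $A_0\ne\emptyset$.} Now $y(A_0)\ge y_\ell$, so \eqref{eq_pair} gives $y_b\ge d$ for all $b\in A_1$. Comparing $M\cup C\cup A_0$ with $M\cup C\cup\{b\}$ shows $w(A_0)\le\Delta$. Hence $m\le w(A\cup\{\ell\})\le(|A_1|+2)\Delta$, i.e., $|A_1|\ge k-2$. If $|A_1|\ge k/2$, then $(*)$, applied to a set of $\lceil k/2\rceil<k$ members of $A_1$, yields $kd\le1$.

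Otherwise $k=3$, $A_1=\{b\}$, and $C=I=\emptyset$. As $M\cup\{b\}$ is winning, we have $w(M)\ge m-\Delta>0$. Inequality~\eqref{eq_z} with $z=w$ gives $w(M)\le2\Delta$. As in the proof of Lemma~\ref{lem_greedy}, list $M$ so that each initial segment $V$ satisfies
$$
y(V)\ge w(V)\,\frac{y(M)}{w(M)}\ge w(V)\,\frac d{2\Delta}.
$$
Let $V$ be the longest initial segment with $w(V)<m-\Delta$. Then $V\ne M$, so $w(V)\ge m-2\Delta$. Applying $(*)$ to $V\cup\{b\}$ gives
$$
\frac12\ge y_b+y(V)\ge d+\frac{(m-2\Delta)d}{2\Delta}=\frac{md}{2\Delta}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gran}]
Let $\delta=\delta_{24}(w)$ and $x\in\W(v)$. By the triangle inequality and Lemma~\ref{lem_delta_L} it suffices to show $\Vert x-w\Vert_1\le480\delta/m$. By duality we assume $q=m$. We also assume $\delta\le q/12$, since otherwise the bound exceeds $2$.

Let $N'=\{i\mid w_i\le q/12\}$ and $s=w(N')$. We have $s\ge2q$. This is clear if $N'=N$. Otherwise the lightest player outside $N'$ is heavier than $q/12\ge\delta$, so $s\ge24\cdot q/12$ by the definition of $\delta$.

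The restriction $v'$ of $v$ to $N'$ has normalized weights $w'_i=w_i/s$ and quota $m'=q/s\le\frac12$. Its maximum weight is at most $m'/12\le\frac1{24}$, and $\delta_{23}(w')\le\delta/s$. Lemma~\ref{lem_exist} provides $12$ disjoint $(\delta/s)$-ladders for $w'$, each of weight at most $m'/6$. So Theorem~\ref{thm_ladder}(i) applies to $v'$ with $\eta_1=\frac23$.

Every single player is losing because $\Delta<q$, and $N'$ is winning. Hence $x(N')\ge\max_ix_i>0$. Put $\tilde x=sx/x(N')$ and $f=\tilde x-w$. The restriction of $\tilde x/s$ to $N'$ lies in $\W(v')$. Using $\min\{m',\frac14\}\ge m'/2$, we obtain
\begin{equation}\label{eq_small}
|f|(N')\le\frac{6\delta s}q\qquad\text{and}\qquad|f(U)|\le6\delta\ \text{ for all }U\subseteq N'\text{ with }w(U)\le q.
\end{equation}

By Lemma~\ref{lem_kakeya}, consecutive subset sums of the weights in $N'$ differ by at most $\delta$. Thus a heaviest losing subset $T$ and a lightest winning subset $S$ of $N'$ satisfy
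$$
q-\delta\le w(T)<q\le w(S)\le q+\delta.
$$
Removing a player of positive weight from $S$ leaves a losing coalition, so \eqref{eq_small} gives $|f(S)|\le12\delta$. For $i\notin N'$ we have $\delta<w_i<q$, and there are $T',S'\subseteq N'$ with
$$
q-w_i-\delta\le w(T')<q-w_i\le w(S')\le q-w_i+\delta\le q.
$$
From $\tilde x(T'\cup\{i\})\le\tilde x(S)$ and $\tilde x(T)\le\tilde x(S'\cup\{i\})$ we get
$$
f_i\le2\delta+f(S)-f(T')\le20\delta\qquad\text{and}\qquad f_i\ge-2\delta+f(T)-f(S')\ge-14\delta.
$$
There are at most $12(1-s)/q$ players outside $N'$, so
$$
\Vert f\Vert_1\le\frac{6\delta s}q+\frac{240\delta(1-s)}q\le\frac{240\delta}q.
$$
Finally, $\tilde x$ is a multiple of $x$, so $\Vert\tilde x-x\Vert_1=|\tilde x(N)-1|=|f(N)|\le\Vert f\Vert_1$. Therefore $\Vert x-w\Vert_1\le2\Vert f\Vert_1\le480\delta/q$.
\end{proof}

\end{document}
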